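\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sd}{sd}

\title{Sparse Regression When the Support Shares\\ Few Dimensions with the Other Columns}
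\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction from $\bm y=X\beta+\bm w$, where $X\in\R^{n\times d}$, the vector $\beta$ is supported on an unknown set $S$ of $k$ columns, and $\bm w\sim N(0,\sigma^2\Id)$. Buhai showed that Lasso tolerates arbitrary correlations outside $S$ if the columns in $S$ are well-conditioned and randomly rotated relative to the rest. We drop both requirements and bound the running time by how much the two groups of columns overlap.

The overlap is measured by a \emph{shared dimension} $r\in[0,k]$. This is a weighted count of the principal angles between the span of $X_S$ and the span of any $s$ other columns, in which even a zero angle counts only once. For every constant $\delta\in(0,1]$, we achieve prediction error $O(\sigma^2s/n)$ in time $d^{O(1+r/\delta)}\poly(n,L)$, with $s=O((1+r)k^4d^{\delta}L)$. Here $L$ is logarithmic in $n$, $d$, and a given bound on $\norm{\beta}_2/\sigma$. There is no eigenvalue assumption on either group of columns.

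We give two applications, both for $n\ge d^\delta\poly(k,L)$. The running time is polynomial against an adversary who chooses the other columns after learning $O(1)$ directions of a randomly rotated support exactly, together with $O(n\log d)$ further bits. One such direction is enough to defeat Lasso. The running time is also polynomial for Gaussian designs in which the relevant and irrelevant features are independent given $O(1)$ latent factors, the covariance being unknown and otherwise arbitrary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse linear models can be learned from few samples under any design, but the known efficient methods need the design to cooperate. We are given $X\in\R^{n\times d}$ and
\begin{equation}
\label{eq:model}
\bm y=X\beta+\bm w,\qquad \bm w\sim N(0,\sigma^2\Id),
\end{equation}
where $\sigma>0$ and the unknown $\beta$ is supported on an unknown set $S$ with $|S|\le k$. We want an estimate $\hat\beta$ with small \emph{prediction error} $\frac1n\norm{X\hat\beta-X\beta}_2^2$. Exhaustive search over supports has error $O(\sigma^2k\log d/n)$ and takes $d^{O(k)}$ steps~\cite{RWY11}. Lasso matches this error in polynomial time when the restricted eigenvalue constant of $X$ is bounded below~\cite{BRT09}. A basic question is which correlations among the columns actually stand in the way of efficient algorithms.

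\paragraph{Oblivious adversaries}
Buhai~\cite{Buh25} showed that correlations \emph{outside} the support need not be an obstacle. If the columns of $X_S$ are rotated at random and an adversary picks the other columns without seeing the rotation, then Lasso has error $O(\sigma^2k\log d/(\lambda_{\min}n))$, where $\lambda_{\min}$ is the least eigenvalue of $X_S^\top X_S/n$. His proof goes through \emph{restricted normalized orthogonality} (RNO): every vector in the span of $X_S$ is nearly orthogonal to every sparse combination of the other columns.

This guarantee is fragile. An adversary who learns the single vector $X\beta$ can force Lasso to have the trivial error $(1-o(1))\sigma^2$, even when the columns of $X_S$ are orthogonal (Proposition~\ref{prop:lasso}). RNO also fails without any adversary, as soon as one strong latent factor drives both a relevant and an irrelevant feature.

In this paper we show that such interactions can be paid for in running time, with a factor polynomial in $d$ for each direction that the two groups of columns have in common. The error is then $\sigma^2\poly(k)\,d^{\delta}/n$ up to a logarithmic factor, for any fixed $\delta>0$. Correlations within either group, including within the support, are unrestricted.

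\paragraph{Notation}
Logarithms without a base are natural. We write $X_T$ for the columns indexed by $T\subseteq[d]$, $\spn X_T$ for their span, and $T^c=[d]\setminus T$. For a vector $c$, the vector $c_T$ agrees with $c$ on $T$ and is zero elsewhere. The orthogonal projection onto a subspace $U$ is $P_U$. The \emph{principal angles} $\theta_1\le\dots\le\theta_{\dim V}$ between subspaces $V$ and $U$ are the angles in $[0,\pi/2]$ whose cosines are the singular values of $P_U$ restricted to $V$. Running times count operations on real numbers. As is customary for Lasso, we regard convex programs as exactly solvable in polynomial time.

\subsection{Main result: shared dimension}

Our measure of overlap is a robust version of $\dim(V\cap U)$.

\begin{definition}[Shared dimension]
\label{def:sd}
For subspaces $V,U$ with principal angles $\theta_i$, let
\[
\sd(V,U)=\sum_i\min\Big\{1,\ \log_d\frac{1}{\sin\theta_i}\Big\}.
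\]
The \emph{shared dimension} of $S\subseteq[d]$ in $X\in\R^{n\times d}$ at sparsity $s$ is
\[
\sd_s(X,S)=\max_{T\subseteq S^c,\ |T|\le s}\sd(\spn X_S,\spn X_T).
\]
\end{definition}

A right angle contributes $0$, a constant angle contributes $O(1/\log d)$, and a zero angle contributes $1$. Thus $\sd_s(X,S)\le|S|$ for every design. The definition sees $X_S$ only through its span, so it puts no constraint on $\lambda_{\min}$.

\begin{theorem}[Main result]
\label{thm:main}
Let $k\ge1$, $r\ge0$, $R>0$, and $4/\log d\le\delta\le1$. Put
\begin{equation}
\label{eq:s}
L=\log\big(d+2\sqrt{kn}\,R/\sigma\big),\qquad s=2^{14}\big\lceil(1+r/\delta)\,k^4d^{\delta}L\big\rceil .
\end{equation}
There is a randomized algorithm with input $(X,\bm y,k,r,R,\sigma,\delta)$ and expected running time $d^{O(1+r/\delta)}\poly(n,L)$ that has the following guarantee in model~\eqref{eq:model}. Suppose that the columns of $X$ have norm at most $2\sqrt n$, that $\norm\beta_2\le R$, and that $\supp(\beta)\subseteq S$ for some set $S$ with $|S|\le k$ and $\sd_s(X,S)\le r$. Then with probability at least $1-4/d$ the output $\hat\beta$ is $s$-sparse and
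\[
\frac1n\norm{X\hat\beta-X\beta}_2^2\le O\Big(\frac{\sigma^2s}{n}\Big)=O\Big(\sigma^2\,\frac{(1+r/\delta)\,k^4d^\delta L}{n}\Big).
\]
All implied constants are absolute.
\end{theorem}

For constant $r$ and $\delta$ the running time is polynomial. If $k\ge d^{\Omega(1)}$, a small constant $\delta$ gives error $O(\sigma^2(1+r)k^{4.01}L/n)$ in time $d^{O(1+r)}\poly(n,L)$. For any $k$, the choice $\delta=4/\log d$ gives error $O(\sigma^2(1+r\log d)k^4L/n)$, in quasi-polynomial time when $r$ is constant. The size of $\beta$ enters only through its logarithm. Since $r=k$ is always admissible, the theorem applies to every normalized design, with a running time that ranges from polynomial to $d^{O(k/\delta)}$.

We now give two models with small shared dimension. The proofs of both corollaries are in Appendix~\ref{app:deferred}.

\begin{model}[Informed adversary design]
\label{mod:adv}
Fix any $X^0\in\R^{n\times k}$ with columns of norm $\sqrt n$, and any subspace $W^0\subseteq\spn X^0$ of dimension $m$. Let $\bm O$ be a uniformly random orthogonal matrix and put $\bm X_S=\bm OX^0$. An adversary knows $X^0$, $S$, and $\beta$. It is told the restriction of $\bm O$ to $W^0$ and the value of a $b$-bit function of $\bm O$ of its own choice. It then picks the other $d-k$ columns, each of norm $\sqrt n$. The noise is independent of the design.
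\end{model}

\begin{corollary}
\label{cor:adv}
In Model~\ref{mod:adv}, let $\supp(\beta)\subseteq S$, $\norm\beta_2\le R$, and $4/\log d\le\delta\le1$. Put
\[
r=m+\frac{4b}{n\log d}+\delta
\]
and define $s$ by~\eqref{eq:s}. If $n\ge2s(k+\log d)$, then the algorithm of Theorem~\ref{thm:main} has prediction error $O(\sigma^2s/n)$ with probability at least $1-5/d$.
\end{corollary}

The oblivious adversary of~\cite{Buh25} has $m=b=0$, an adversary who knows $\bm X\beta$ has $m=1$, and a fully adaptive one has $W^0=\spn X^0$. For constant $\delta$ the running time remains polynomial as long as $m=O(1)$ and $b=O(n\log d)$, however ill-conditioned $X^0$ is.

\begin{model}[Correlated Gaussian design]
\label{mod:gauss}
The rows of $\bm X$ are independent copies of $\bm x\sim N(0,\Sigma)$, where $\Sigma$ is unknown and $\Sigma_{jj}\le1$ for all $j$. The noise is independent of the design. Let $\rho_1,\rho_2,\dots$ be the canonical correlations between $\bm x_S$ and $\bm x_{S^c}$, where $|S|\le k$, and put
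\[
r_0=\sum_i\min\Big\{1,\ \log_d\frac1{\sqrt{1-\rho_i^2}}\Big\}.
\]
\end{model}

\begin{corollary}
\label{cor:gauss}
In Model~\ref{mod:gauss}, let $\supp(\beta)\subseteq S$, $\norm\beta_2\le R$, and $4/\log d\le\delta\le1$. Let $r\ge r_0+\delta$ and define $s$ by~\eqref{eq:s}. If $n\ge c_0k^2s\log d$ for a large absolute constant $c_0$, then with probability at least $1-5/d$ the algorithm of Theorem~\ref{thm:main} has prediction error $O(\sigma^2s/n)$ and also satisfies $(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\le O(\sigma^2s/n)$.
\end{corollary}

The number $r_0$ is at most the rank of the block $\Sigma_{S,S^c}$. So $r_0\le m$ whenever $\Sigma=\Sigma^0+FF^\top$, where $F$ has $m$ columns and $\Sigma^0_{S,S^c}=0$. The two diagonal blocks of $\Sigma^0$ may be arbitrary. Likewise $r_0\le m$ in a Gaussian graphical model in which $m$ vertices cover all edges leaving $S$, because $\Sigma_{S,S^c}$ and $(\Sigma^{-1})_{S,S^c}$ have the same rank. Finally, $r_0\log d$ is at most the mutual information between $\bm x_S$ and $\bm x_{S^c}$.

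\subsection{Our framework: lists of preconditioners}
\label{sec:framework}

The algorithm first looks at $X$ alone and produces a list of changes of basis. For every support of small shared dimension, one of them keeps $\beta$ sparse and makes the design well-conditioned. From now on the parameters are those of Theorem~\ref{thm:main}, the columns of $X$ have norm at most $2\sqrt n$, and
\[
\tau=\frac{\delta\log d}{4}\ge1,\qquad \eps=\frac{1}{4ke^{2\tau}},\qquad s_0=\frac{64k^2}{\eps^2}=1024\,k^4d^\delta .
\]
We work with the regularized design
\[
A=\begin{pmatrix}X\\ \lambda\,\Id\end{pmatrix}\in\R^{(n+d)\times d},\qquad \lambda=\sigma/R,
\]
whose columns are linearly independent. For $Q\subseteq[d]$, let $\Pi_Q$ be the orthogonal projection onto $\spn A_Q$, and let $A^Q=(\Id-\Pi_Q)A$.

\begin{definition}[Preconditioner]
\label{def:pre}
A \emph{preconditioner} is a pair $(Q,\cB)$, where $Q\subseteq[d]$ and $\cB$ is a family of disjoint nonempty subsets of $Q^c$, called \emph{blocks}, each of size at most $k$. The blocks need not cover $Q^c$. For each block $B$ fix an orthonormal basis $Y_B$ of $\spn A^Q_B$, indexed by $B$, and let $Y$ be the matrix formed by all these bases. For a vector $c$ indexed by the columns of $Y$, put
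\[
\norm c_*=\sum_{B\in\cB}\sqrt{|B|}\,\norm{c_B}_2 .
\]
The preconditioner is \emph{stable} if $\norm{Yc}_2\ge\eps\norm c_\infty$ for all $c$ with $\norm c_*\le4k\norm c_\infty$. It \emph{fits} a set $S$ if $S\setminus Q$ is a union of blocks.
\end{definition}

Group Lasso succeeds with a stable preconditioner that fits the support (Lemma~\ref{lem:lasso}). The main work is to find one.

\begin{proposition}[A short list of preconditioners]
\label{prop:list}
In expected time $d^{O(1+r/\delta)}\poly(n,L)$ one can compute from $X$ a list of at most $L\cdot d^{O(1+r/\delta)}$ stable preconditioners $(Q,\cB)$, each with $|Q|\le s-s_0$, such that every $S$ with $|S|\le k$ and $\sd_s(X,S)\le r$ is fitted by some member of the list.
\end{proposition}

\subsection{Discussion: limits of the result}

Our error bound has a factor $k^4$, and the corollaries need larger powers of $k$ in the sample size. When the support is well-conditioned and the adversary is oblivious, the bound of~\cite{Buh25} is linear in $k$ and therefore better. Some polynomial loss is to be expected in our generality. There is evidence that efficient algorithms need about $k^2$ samples on certain Gaussian designs~\cite{BDT24,KKMR24}, and those designs have $r_0=0$. We do not determine the best exponent.

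Bounded shared dimension and RNO are incomparable. The former allows zero angles. The latter allows $k$ angles whose cosines equal a small constant, and these contribute $\Theta(k/\log d)$ to the shared dimension.

We do not know whether $d^\delta$ can be replaced by a power of $\log d$ in polynomial time for every constant $r$. We also prove no lower bound on the running time. Since $r=k$ is always admissible, replacing $d^{O(r)}$ by $d^{o(r)}$ would improve the exponent of exhaustive search for all normalized designs with $L\le d^{o(1)}$. See~\cite{CMS25} for a discussion of that question.

\subsection{Related work}

Kelner, Koehler, Meka, and Rohatgi precondition Lasso under global assumptions on the covariance: low treewidth~\cite{KKMR21}, few outlying eigenvalues~\cite{KKMR23}, or a diagonal plus low-rank form~\cite{KKMR24}. The last of these is closest to Corollary~\ref{cor:gauss}. With $m$ latent factors it needs polynomial time and $O((k^2+m)\log d)$ samples, but all $d$ features must be independent given the factors. We need only the two groups to be independent given the factors, and we pay for this in time and samples. Chandrasekaran, Meka, and Stavropoulos~\cite{CMS25} allow any design but take the support to be random.

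Several of our ingredients come from earlier work. B\"uhlmann, R\"utimann, van de Geer, and Zhang~\cite{BRGZ13} merge clusters of columns with large pairwise canonical correlation and then run the group Lasso that we use. Their bound on the compatibility constant needs the correlations between clusters to be small. Searching for approximate dependencies by convex programming appears in~\cite{KKMR24}, and leaving a small set of columns unpenalized appears in~\cite{KKMR23,CMS25}. As in~\cite{Buh25}, Maurey's sampling argument connects $\ell_1$-bounded combinations to a condition on sparse ones. Narasimhan and Bilmes~\cite{NB04} learn graphical models by minimizing conditional mutual information as a symmetric submodular function. Our uncrossing step is familiar from multiway cut~\cite{ST04}. Our pruning step uses barycentric spanners~\cite{AK08} and is a numerical relative of the rank-based method for dynamic programming~\cite{BCKN15}.

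\subsection{Organization}

Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:tools} collects three tools. Section~\ref{sec:merge} analyzes the merging procedure. Section~\ref{sec:prune} proves Proposition~\ref{prop:list}, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. The appendices contain the standard facts we cite, the proofs of the corollaries, and the example on which Lasso fails.

\section{Techniques}
\label{sec:tech}

This section is informal. We would like to group the columns into blocks and orthonormalize each block, until no approximate linear dependency among a few blocks is left. Suppose that no block ever meets both $S$ and $S^c$. Then $\beta$ stays $k$-sparse in the new basis, and any block with more than $k$ columns can be thrown away.

\paragraph{Attempt via correlations}
The obvious rule is to merge two blocks when they are correlated. One shared direction already breaks it, since a strong common factor makes all columns nearly parallel. Raising the threshold does not help either. A dependency among $k$ columns can have all pairwise correlations of order $1/k$, so large correlations are not necessary for a merge to be needed.

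\paragraph{Merging by minimum cuts}
We instead find an approximate dependency by convex programming and sparsify it, so that it involves a small set $C$ of columns. Regard these columns as jointly Gaussian variables, and give each cut of $C$ the mutual information between its sides as its value. This cut function is symmetric and submodular, so minimum cuts can be computed. It is also geometric: if a cut has value less than $\tau$, then restricting the dependency to one side increases its error by a factor of at most $e^\tau$.

Consider a block with a large coefficient in the dependency. If no cheap cut separates it from some other block, we merge the two. Otherwise we discard it. Both actions are safe if the true cut $(S\cap C,C\setminus S)$ is cheap. For a merge this is immediate. For a discard, suppose the block lay in $S$. We could then restrict the dependency to $S$ and subtract the other blocks of $S$ using disjoint cheap cuts. What remains is a dependency inside one orthonormal block, which is impossible.

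\paragraph{Branching}
So merging can go wrong only if the true cut carries information at least $\tau$ on one of the at most $d$ sets $C$ that we examined. We guess that set, project its columns out, and start again. Let $Q$ be the set projected out so far. By the chain rule, each correct guess adds at least $\tau$ to the information $\Phi(Q)$ between $Q\cap S$ and $Q\setminus S$.

This is enough when the total information is small, but one shared direction can carry an unlimited amount. For example, let $\sum_{j\le k}\eta^j(X_j-X_j')=0$, where the $X_j$ lie in the support, the $X'_j$ do not, and $\eta$ is tiny. Projecting out the first pair leaves a relation of the same form among the other pairs. The search may thus need $k$ guesses in a row, which is no better than trying all supports.

\paragraph{Pruning with polynomials}
We would like to keep only the set $Q$ with the largest $\Phi(Q)$, but $\Phi$ depends on the unknown $S$. The key observation is that, up to a factor $d^{O(r)}$, the number $e^{2\Phi(Q)}$ is the value of an explicit polynomial of degree at most $2r$ at the indicator vector of $S$. These polynomials lie in a space of dimension $d^{O(r)}$. A well-chosen basis among them therefore preserves the largest value of $\Phi$ up to an additive $O(r\log d)$, simultaneously for all admissible $S$. A run of $O(1+r/\delta)$ correct guesses gains twice this amount. By alternating branching and pruning we keep the search small while $\Phi$ grows, and $\Phi$ cannot grow beyond $rL$.

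\section{Information, angles, and sparsification}
\label{sec:tools}

Let $\bm g\sim N(0,A^\top A)$. For disjoint $Z,T,Q\subseteq[d]$, write $I(Z;T\mid Q)$ for the mutual information between the coordinates of $\bm g$ in $Z$ and those in $T$, conditional on those in $Q$. We omit $Q$ when it is empty. The conditional covariance given the coordinates in $Q$ is the Gram matrix of $A^Q$. Hence, with $M=A^Q_Z$ and $U=\spn A^Q_T$,
\begin{equation}
\label{eq:info}
I(Z;T\mid Q)=\frac12\log\frac{\det(M^\top M)}{\det(M^\top(\Id-P_U)M)}=\sum_i\log\frac1{\sin\theta_i},
\end{equation}
where the $\theta_i$ are the principal angles between $\spn A^Q_Z$ and $U$ (Fact~\ref{fact:angles}).

\begin{lemma}[The cut function]
\label{lem:cut}
Let $(Q,\cB)$ be a preconditioner and let $C$ be a union of blocks. For $Z\subseteq C$ put $f(Z)=I(Z;C\setminus Z\mid Q)$.
\begin{enumerate}
\item[(a)] The function $f$ is submodular, $f(Z)=f(C\setminus Z)$, and $f(Z\setminus Z')+f(Z'\setminus Z)\le f(Z)+f(Z')$.
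\item[(b)] If $Z\subseteq C$ is a union of blocks and $c$ is supported on $C$, then $\norm{Yc_Z}_2\le e^{f(Z)}\norm{Yc}_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f(Z)=\mathsf h(Z)+\mathsf h(C\setminus Z)-\mathsf h(C)$, where $\mathsf h$ is differential entropy conditional on the coordinates in $Q$. Entropy is submodular, so $f$ is submodular and symmetric. The inequality in (a) is submodularity for the pair $Z$, $C\setminus Z'$, followed by symmetry.

For (b), note that $Yc_Z\in\spn A^Q_Z$ and $Yc-Yc_Z\in\spn A^Q_{C\setminus Z}$. So $\norm{Yc}_2\ge\sin\theta_1\cdot\norm{Yc_Z}_2$, where $\theta_1$ is the smallest angle between these spaces. By~\eqref{eq:info}, $\sin\theta_1\ge e^{-f(Z)}$.
\end{proof}

Our measure of progress for a support $S$ is
\[
\Phi_S(Q)=I(Q\cap S;\,Q\setminus S).
\]
The next lemma is the only place where the hypothesis on the shared dimension is used directly.

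\begin{lemma}[Angles after regularization]
\label{lem:reg}
Let $|S|\le k$, $\sd_s(X,S)\le r$, and $|Q|\le s$. Then
\[
\sd(\spn A_{Q\cap S},\spn A_{Q\setminus S})\le r\qquad\text{and}\qquad\Phi_S(Q)\le rL .
\]
\end{lemma}

\begin{proof}
Put $V=\spn A_{Q\cap S}$ and $U=\spn A_{Q\setminus S}$, and let $J$ be the map that keeps the first $n$ coordinates. For $v\in V$ and $u\in U$ the last $d$ coordinates have disjoint supports, so $\langle v,u\rangle=\langle Jv,Ju\rangle$. The map $J$ is a contraction from $V$ into $\spn X_S$ and from $U$ into $\spn X_{Q\setminus S}$. The cosines of the principal angles between two subspaces are the singular values of the inner product, viewed as a bilinear form on them. Composing with contractions does not increase any singular value. Therefore $\sd(V,U)\le\sd(\spn X_S,\spn X_{Q\setminus S})\le r$.

If $c$ is supported on $Q\cap S$, then $\dist(Ac,U)\ge\lambda\norm c_2$ and $\norm{Ac}_2\le(2\sqrt{kn}+\lambda)\norm c_2$. So every principal angle $\theta$ between $V$ and $U$ has $\log(1/\sin\theta)\le L$. As $L\ge\log d$, this gives $\log(1/\sin\theta)\le L\min\{1,\log_d(1/\sin\theta)\}$. Summing and using~\eqref{eq:info} proves the second claim.
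\end{proof}

The last tool is a block version of Maurey's sampling argument (see~\cite{Ver18}).

\begin{lemma}[Block sparsification]
\label{lem:sparse}
Given a preconditioner, a vector $c$, and $t>0$, put
\[
\kappa=\sum_{B\in\cB}\min\big\{|B|,\ t\sqrt{|B|}\,\norm{c_B}_2\big\}.
\]
In expected polynomial time one can find a union of blocks $C$ with $|C|\le4\kappa$ and a vector $c'$ supported on $C$ with $\norm{Y(c'-c)}_2\le2\sqrt\kappa/t$. Moreover, $c'_B=c_B$ whenever $t\norm{c_B}_2\ge\sqrt{|B|}$.
\end{lemma}

\begin{proof}
Include each block $B$ in $C$ independently with probability $p_B=\min\{1,t\norm{c_B}_2/\sqrt{|B|}\}$, and set $c'_B=c_B/p_B$ on the included blocks. Then $\E|C|=\sum_B|B|p_B=\kappa$. The vectors $Y(c'_B-c_B)$ are independent with mean zero, and each $Y_B$ is orthonormal. Hence
\[
\E\norm{Y(c'-c)}_2^2\le\sum_{B:\,0<p_B<1}\frac{\norm{c_B}_2^2}{p_B}=\sum_{B:\,0<p_B<1}\frac{|B|p_B}{t^2}\le\frac{\kappa}{t^2}.
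\]
By Markov's inequality both required bounds hold with probability at least $1/2$. We repeat until they do.
\end{proof}

\section{Proof that merging succeeds or finds information}
\label{sec:merge}

The procedure $\textsc{Merge}(Q)$ starts with $\cB=\{\{j\}:j\notin Q\}$ and repeats the following steps. The matrix $Y$ and the norm $\norm\cdot_*$ always refer to the current blocks.

\begin{enumerate}
\item Using one convex program for each column index $i$ of $Y$, look for $i$ and $c$ with
\[
c_i=1,\qquad\norm c_*\le4k,\qquad\norm{Yc}_2\le\eps .
\]
If there are none, stop and return $(Q,\cB)$. Otherwise let $B_0$ be the block containing $i$.

\item Apply Lemma~\ref{lem:sparse} to $c$ with $t=4k/\eps^2$, obtaining $C$ and $c'$. Record $C$ as a \emph{witness}, and let $f$ be its cut function from Lemma~\ref{lem:cut}.

\item For each block $B\subseteq C$ other than $B_0$, minimize $f(Z)$ over the unions of blocks $Z\subseteq C$ with $B\subseteq Z$ and $Z\cap B_0=\emptyset$.

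\item If one of these minima is at least $\tau$, take one such $B$ and replace $B_0$ and $B$ by their union. Remove the union if it has more than $k$ elements. If all the minima are less than $\tau$, remove $B_0$.
\end{enumerate}

\begin{lemma}[Merging]
\label{lem:merge}
$\textsc{Merge}(Q)$ runs in expected time $\poly(n,d)$. It returns a stable preconditioner $(Q,\cB)$ and records at most $d$ witnesses, each of size at most $s_0$. For every $S$ with $|S|\le k$, either $(Q,\cB)$ fits $S$, or some witness $C$ satisfies
\[
\Phi_S(Q\cup C)\ge\Phi_S(Q)+\tau .
\]
\end{lemma}

\begin{proof}
Each completed iteration lowers the number of blocks, so there are at most $d$ of them. Step~3 takes polynomial time by Lemma~\ref{lem:cut}(a) and Fact~\ref{fact:sfm}. A vector violating stability, divided by its entry of largest absolute value, would be a solution in Step~1. So the output is stable.

In Step~2 we have $\kappa\le t\norm c_*\le4kt$ and $t\norm{c_{B_0}}_2\ge t\ge\sqrt{k}$. Lemma~\ref{lem:sparse} therefore gives $B_0\subseteq C$ and
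\begin{equation}
\label{eq:witness}
|C|\le16kt=s_0,\qquad\norm{Yc'}_2\le\eps+2\sqrt{4k/t}=3\eps,\qquad\norm{Yc'_{B_0}}_2=\norm{c_{B_0}}_2\ge1 .
\end{equation}

Fix $S$. The initial preconditioner fits $S$. We claim that if the preconditioner fits $S$ at the start of an iteration and $f(S\cap C)<\tau$, then it still fits $S$ at the end. Note that $S\cap C$ and $C\setminus S$ are then unions of blocks, and both have $f$-value less than $\tau$.

Suppose first that Step~4 merges $B_0$ and $B$. If exactly one of them lay in $S$, then $S\cap C$ or $C\setminus S$ would be feasible in Step~3, and the minimum would be less than $\tau$. So $B_0\cup B$ is contained in $S$ or disjoint from $S$. If it has more than $k$ elements it is disjoint from $S$, and removing it does no harm.

Suppose next that all the minima are less than $\tau$. We must show that $B_0$ is disjoint from $S$, so assume instead that $B_0\subseteq S$. There are $q\le k-1$ other blocks in $S\cap C$. Let $Z_1,\dots,Z_q$ be their minimizers from Step~3. These are unions of blocks, they avoid $B_0$, they cover $(S\cap C)\setminus B_0$, and $f(Z_j)<\tau$ for all $j$.

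We can make these sets disjoint while keeping all four properties. Indeed, if $Z_j$ and $Z_l$ intersect, then Lemma~\ref{lem:cut}(a) gives $f(Z_j\setminus Z_l)\le f(Z_j)$ or $f(Z_l\setminus Z_j)\le f(Z_l)$. Replace $Z_j$ by $Z_j\setminus Z_l$ in the first case, and $Z_l$ by $Z_l\setminus Z_j$ otherwise. The union is unchanged and the sum of the sizes drops, so this process ends. For the resulting disjoint sets,
\[
c'_{B_0}=c'_{S}-\sum_{j=1}^q(c'_S)_{Z_j}.
\]
Apply Lemma~\ref{lem:cut}(b) to $c'_S$ with each set $Z_j$, and then to $c'$ with the set $S\cap C$. Together with~\eqref{eq:witness} this gives
\[
1\le\norm{Yc'_{B_0}}_2\le(1+qe^\tau)\norm{Yc'_S}_2\le ke^{2\tau}\norm{Yc'}_2\le3ke^{2\tau}\eps=\frac34,
\]
a contradiction. The claim follows.

So if the output does not fit $S$, some witness $C$ has $I(C\cap S;C\setminus S\mid Q)\ge\tau$. By the chain rule,
\begin{align*}
\Phi_S(Q\cup C)&=I\big(Q\cap S;(Q\cup C)\setminus S\big)+I\big(C\cap S;Q\setminus S\mid Q\cap S\big)+I\big(C\cap S;C\setminus S\mid Q\big)\\
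&\ge\Phi_S(Q)+0+\tau.\qedhere
\end{align*}
\end{proof}

\section{Proof that a short list suffices}
\label{sec:prune}

We first show that any family of sets can be shrunk without knowing $S$, at a small cost in $\Phi_S$.

\begin{lemma}[Pruning]
\label{lem:prune}
Let $\cF$ be a nonempty family of subsets of $[d]$, each of size at most $s$. In time $d^{O(1+r)}\poly(n,|\cF|)$ one can compute $\cF'\subseteq\cF$ with $|\cF'|\le d^{4r}$ such that, for every $S$ with $|S|\le k$ and $\sd_s(X,S)\le r$,
\[
\max_{Q\in\cF'}\Phi_S(Q)\ge\max_{Q\in\cF}\Phi_S(Q)-4r\log d-\tfrac12 .
\]
\end{lemma}

\begin{proof}
For $Q\in\cF$ let $G=A_Q^\top A_Q$. For $z\in\R^d$ let $D_z=\diag(z_j:j\in Q)$, and define
\[
p_Q(z)=\sum_{j=0}^{\lfloor r\rfloor}e_j\big(G^{-1}D_zGD_z\big).
\]
Here $e_j(M)$ is the sum of the $j\times j$ principal minors of $M$, with $e_0=1$. Equivalently, it is the $j$-th elementary symmetric function of the eigenvalues of $M$. Thus $p_Q$ is a polynomial in $z$ of degree at most $2\lfloor r\rfloor$, and expanding the minors gives its coefficients in time $d^{O(1+r)}\poly(n)$. Such polynomials form a space of dimension at most $(d+1)^{2\lfloor r\rfloor}\le d^{4r}$. By Fact~\ref{fact:spanner} we can compute $\cF'\subseteq\cF$ with $|\cF'|\le d^{4r}$ such that each $p_Q$ with $Q\in\cF$ is a linear combination of the $p_{Q'}$ with $Q'\in\cF'$, with coefficients in $[-2,2]$.

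Now fix $S$ and let $z=1_S$ be its indicator vector. Fix $Q\in\cF$, put $Z=Q\cap S$ and $U=\spn A_{Q\setminus S}$, and let $\theta_1,\dots,\theta_{|Z|}$ be the principal angles between $\spn A_Z$ and $U$. The columns of $G^{-1}D_zGD_z$ outside $Z$ vanish. Its nonzero eigenvalues are therefore those of its $Z\times Z$ block. By the Schur complement formula, that block is
\[
(G^{-1})_{Z,Z}\,G_{Z,Z}=\big(A_Z^\top(\Id-P_U)A_Z\big)^{-1}A_Z^\top A_Z .
\]
By Fact~\ref{fact:angles} its eigenvalues are the numbers $1/\sin^2\theta_i$. Hence
\[
p_Q(1_S)=\sum_{J\subseteq[|Z|],\ |J|\le\lfloor r\rfloor}\ \prod_{i\in J}\frac1{\sin^2\theta_i}.
\]
There are at most $(d+1)^{\lfloor r\rfloor}\le d^{2r}$ terms, and by~\eqref{eq:info} each is at most $e^{2\Phi_S(Q)}$. For a lower bound take $J=\{i:\sin\theta_i\le1/d\}$. Lemma~\ref{lem:reg} gives $|J|\le\lfloor r\rfloor$ and $\sum_{i\notin J}\log(1/\sin\theta_i)\le r\log d$. We conclude that
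\[
d^{-2r}e^{2\Phi_S(Q)}\le p_Q(1_S)\le d^{2r}e^{2\Phi_S(Q)}\qquad\text{for all }Q\in\cF .
\]
For every $Q\in\cF$ it follows that
\[
e^{2\Phi_S(Q)}\le d^{2r}p_Q(1_S)\le2d^{6r}\max_{Q'\in\cF'}p_{Q'}(1_S)\le2d^{8r}\max_{Q'\in\cF'}e^{2\Phi_S(Q')} .
\]
Taking logarithms finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $h=\lceil32r/\delta\rceil+1$, and let $H$ be the smallest multiple of $h$ that is strictly larger than $2rL$. Since $\tau\ge1$, $\delta\le1$, and $L\ge\log d\ge4$,
\begin{equation}
\label{eq:h}
\frac{h\tau}{2}\ge4r\log d+\frac12,\qquad H\le2rL+h\le10(1+r/\delta)L,\qquad Hs_0\le s .
\end{equation}
Start with $\cF_0=\{\emptyset\}$ and an empty list. For $\ell=1,\dots,H$ do the following.
\begin{enumerate}
\item Run $\textsc{Merge}(Q)$ for each $Q\in\cF_{\ell-1}$, and add the returned preconditioner to the list.
\item Let $\cF_\ell$ consist of all sets $Q\cup C$, where $Q\in\cF_{\ell-1}$ and $C$ is a witness from the run on $Q$.
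\item If $h$ divides $\ell$ and $\cF_\ell$ is nonempty, replace $\cF_\ell$ by the subfamily from Lemma~\ref{lem:prune}.
\end{enumerate}

The sets in $\cF_\ell$ have size at most $\ell s_0\le s$, so Lemmas~\ref{lem:reg} and~\ref{lem:prune} apply to them. Every listed preconditioner is stable and has $|Q|\le(H-1)s_0\le s-s_0$. Each round multiplies the size of the family by at most $d$, and pruning brings it down to at most $d^{4r}$. So the family never has more than $d^{4r+h}$ members, and the list has at most $Hd^{4r+h}$. This gives the stated length and running time.

Let $|S|\le k$ and $\sd_s(X,S)\le r$, and suppose that no member of the list fits $S$. By Lemma~\ref{lem:merge} every $\cF_\ell$ is then nonempty, and Step~2 raises the maximum of $\Phi_S$ over the family by at least $\tau$. By Lemma~\ref{lem:prune} and~\eqref{eq:h}, each of the $H/h$ prunings lowers it by at most $h\tau/2$. Since $\Phi_S(\emptyset)=0$, some $Q\in\cF_H$ has $\Phi_S(Q)\ge H\tau/2>rL$. This contradicts Lemma~\ref{lem:reg}.
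\end{proof}

\section{Proof of main result}
\label{sec:main}

It remains to compute an estimate for each preconditioner and to choose among the estimates. Both steps follow standard lines.

\begin{lemma}[Regression with a preconditioner]
\label{lem:lasso}
Let $(Q,\cB)$ be a fixed stable preconditioner, and let $\bm y'=X\beta+\bm w'$ with $\bm w'\sim N(0,2\sigma^2\Id)$. In expected polynomial time one can compute an estimate $\hat\beta$ with the following property. If $\norm\beta_2\le R$ and $(Q,\cB)$ fits a set $S\supseteq\supp(\beta)$ with $|S|\le k$, then with probability at least $1-3/d$ the estimate has at most $|Q|+s_0$ nonzero entries and
\[
\norm{X\hat\beta-X\beta}_2^2\le O\big(\sigma^2(|Q|+s_0\log d)\big).
\]
\end{lemma}

\begin{proof}
Let $\tilde{\bm y}=(\bm y',0)\in\R^{n+d}$ and $\nu=8\sigma\sqrt{\log d}$. Compute
\[
\hat\alpha\in\arg\min_{c}\ \tfrac12\norm{(\Id-\Pi_Q)\tilde{\bm y}-Yc}_2^2+\nu\norm c_* .
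\]
Apply Lemma~\ref{lem:sparse} to $\hat\alpha$ with $t=1/\nu$, obtaining $\alpha'$ supported on a union of blocks $C$. The vector $\Pi_Q\tilde{\bm y}+Y\alpha'$ lies in $\spn A_{Q\cup C}$. We output the unique $\hat\beta$ for which it equals $A\hat\beta$, so $\supp(\hat\beta)\subseteq Q\cup C$.

For the analysis, write $\tilde{\bm y}=A\beta+\bm\xi$ with $\bm\xi=(\bm w',-\lambda\beta)$, and note that $\norm{\lambda\beta}_2\le\sigma$. The matrix $Y$ has at most $d$ columns, all of norm one. By Fact~\ref{fact:gauss}, with probability at least $1-3/d$,
\[
\norm{Y^\top\bm\xi}_\infty\le2\sigma\sqrt{2\log d}+\sigma\le\nu/2,\qquad\norm{\Pi_Q\bm\xi}_2^2\le O\big(\sigma^2(|Q|+\log d)\big).
\]
Assume these bounds. Since the preconditioner fits $S$, we have $(\Id-\Pi_Q)A\beta=Y\alpha$ for some $\alpha$ supported on $S\setminus Q$. Put $\Delta=\hat\alpha-\alpha$. Comparing the objective at $\hat\alpha$ and at $\alpha$, and using $\norm\Delta_1\le\norm\Delta_*$, gives
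\[
\tfrac12\norm{Y\Delta}_2^2\le\tfrac\nu2\norm\Delta_*+\nu\big(\norm{\Delta_S}_*-\norm{\Delta_{S^c}}_*\big)=\tfrac\nu2\big(3\norm{\Delta_S}_*-\norm{\Delta_{S^c}}_*\big).
\]
Thus $\norm{\Delta_{S^c}}_*\le3\norm{\Delta_S}_*$. The blocks inside $S$ have total size at most $k$, so $\norm{\Delta_S}_*\le k\norm\Delta_\infty$ and $\norm\Delta_*\le4k\norm\Delta_\infty$. Stability now gives $\norm\Delta_\infty\le\norm{Y\Delta}_2/\eps$. Substituting this back, we obtain
\[
\norm{Y\Delta}_2\le3\nu k/\eps,\qquad\norm{\hat\alpha_{S^c}}_*=\norm{\Delta_{S^c}}_*\le9\nu k^2/\eps^2 .
\]
In Lemma~\ref{lem:sparse} we therefore have $\kappa\le k+\norm{\hat\alpha_{S^c}}_*/\nu\le10k^2/\eps^2$. Hence $|C|\le s_0$ and $\norm{Y(\alpha'-\hat\alpha)}_2\le7\nu k/\eps$. Finally,
\[
\norm{X(\hat\beta-\beta)}_2^2\le\norm{A(\hat\beta-\beta)}_2^2=\norm{\Pi_Q\bm\xi}_2^2+\norm{Y(\alpha'-\alpha)}_2^2\le\norm{\Pi_Q\bm\xi}_2^2+100\,\nu^2k^2/\eps^2,
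\]
and $\nu^2k^2/\eps^2=\sigma^2s_0\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the list of Proposition~\ref{prop:list}. It is independent of the noise, and one of its members fits $S$. Draw $\bm\zeta\sim N(0,\sigma^2\Id)$ and put $\bm y'=\bm y+\bm\zeta$ and $\bm y''=\bm y-\bm\zeta$. The noise vectors $\bm w'=\bm w+\bm\zeta$ and $\bm w''=\bm w-\bm\zeta$ are independent, each with law $N(0,2\sigma^2\Id)$.

Apply Lemma~\ref{lem:lasso} to $\bm y'$ with each member of the list. Let $\hat\beta_1,\dots,\hat\beta_N$ be those estimates that are $s$-sparse, together with the zero vector. Output the $\hat\beta_j$ that minimizes $\norm{\bm y''-X\hat\beta_j}_2$. The running time is as stated.

Put $v_l=X(\hat\beta_l-\beta)$. Since $|Q|+s_0\le s$ and $s_0\log d\le s$, with probability at least $1-3/d$ some index $i$ has $\norm{v_i}_2^2\le O(\sigma^2s)$. The vectors $v_l$ are independent of $\bm w''$. So with probability at least $1-1/d$ we have $|\langle\bm w'',v_l\rangle|\le u\norm{v_l}_2$ for all $l$, where $u=2\sigma\sqrt{\log(2Nd)}$. The choice of $j$ means that $\norm{\bm w''-v_j}_2\le\norm{\bm w''-v_i}_2$, and hence
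\[
\norm{v_j}_2^2-2u\norm{v_j}_2\le\norm{v_i}_2^2+2u\norm{v_i}_2 .
\]
Adding $u^2$ to both sides and taking square roots gives $\norm{v_j}_2\le\norm{v_i}_2+2u$. As $\log(2Nd)\le O((1+r/\delta)L)\le O(s)$, we conclude that $\norm{v_j}_2^2\le O(\sigma^2s)$.
\end{proof}

\begin{thebibliography}{KKMR24}

\bibitem[AK08]{AK08}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem[And03]{And03}
T.~W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, third edition, 2003.

\bibitem[BCKN15]{BCKN15}
H.~L. Bodlaender, M.~Cygan, S.~Kratsch, and J.~Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. \emph{Inform. and Comput.}, 243, 2015.

\bibitem[BDT24]{BDT24}
R.-D. Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

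\bibitem[BRGZ13]{BRGZ13}
P.~B\"uhlmann, P.~R\"utimann, S.~van de Geer, and C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. \emph{J. Statist. Plann. Inference}, 143(11), 2013.

\bibitem[BRT09]{BRT09}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37(4), 2009.

\bibitem[Buh25]{Buh25}
R.-D. Buhai. Lasso and partially-rotated designs. arXiv:2505.11093, 2025.

\bibitem[CMS25]{CMS25}
G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

\bibitem[KKMR21]{KKMR21}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

\bibitem[KKMR23]{KKMR23}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

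\bibitem[KKMR24]{KKMR24}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

\bibitem[NB04]{NB04}
M.~Narasimhan and J.~Bilmes. PAC-learning bounded tree-width graphical models. In \emph{UAI}, 2004.

\bibitem[RWY11]{RWY11}
G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57(10), 2011.

\bibitem[Sch00]{Sch00}
A.~Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B}, 80(2), 2000.

\bibitem[ST04]{ST04}
Z.~Svitkina and \'E.~Tardos. Min-max multiway cut. In \emph{APPROX}, 2004.

\bibitem[Ver18]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wai19]{Wai19}
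M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\end{thebibliography}

\appendix

\section{Standard facts}
\label{app:facts}

The numbers $\sin^2\theta_i$ are the eigenvalues of the quadratic form $v\mapsto\dist(v,U)^2$ on $V$. This and the Courant--Fischer theorem give the first fact.

\begin{fact}[Principal angles]
\label{fact:angles}
If the columns of $M$ are a basis of $V$, then the numbers $\sin^2\theta_i$ are the eigenvalues of $(M^\top M)^{-1}M^\top(\Id-P_U)M$. Moreover,
\[
\sin\theta_i=\min_{V'\subseteq V,\ \dim V'=i}\ \max_{0\ne v\in V'}\frac{\dist(v,U)}{\norm v_2}.
\]
In particular, enlarging $U$ does not decrease $\sd(V,U)$.
\end{fact}

\begin{fact}[Submodular minimization~\cite{Sch00}]
\label{fact:sfm}
A real-valued submodular function on the subsets of an $m$-element set can be minimized with $\poly(m)$ evaluations and arithmetic operations.
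\end{fact}

\begin{fact}[Barycentric spanners~\cite{AK08}]
\label{fact:spanner}
Given $N$ vectors in $\R^D$, one can select at most $D$ of them in time $\poly(N,D)$, such that each given vector is a linear combination of the selected ones with coefficients in $[-2,2]$.
\end{fact}

\begin{fact}[Gaussian tails, see Chapter~2 and Theorem~6.1 in~\cite{Wai19}]
\label{fact:gauss}
Let $t\ge0$. A standard Gaussian variable exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. If $\bm z$ is a standard Gaussian vector and $M$ has rank at most $p$ and operator norm at most $1$, then $\norm{M\bm z}_2\le\sqrt p+t$ with probability at least $1-e^{-t^2/2}$. For $n\ge p$, all singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\end{fact}

\begin{fact}[Wilks' lambda, see Section~8.4 in~\cite{And03}]
\label{fact:wilks}
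Let $U\subseteq\R^N$ be a fixed subspace of dimension $s$, and let $\bm V$ be a uniformly random subspace of dimension $p\le N-s$. Let $\theta_i$ be the principal angles between $\bm V$ and $U$. Then $\prod_i\sin^2\theta_i$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{N-s-i+1}2,\frac s2\big)$ variables, $i=1,\dots,p$.
\end{fact}

\section{Deferred proofs}
\label{app:deferred}

By Fact~\ref{fact:angles}, the maximum in Definition~\ref{def:sd} may be restricted to sets $T$ of size $\min\{s,|S^c|\}$. There are at most $d^s$ of these.

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
It suffices to show that $\sd_s(\bm X,S)\le r$ with probability at least $1-1/d$. Condition on the adversary's own randomness and on the restriction of $\bm O$ to $W^0$, and put $W=\bm OW^0$. Then $\spn\bm X_S=W\oplus\bm V$, where $\bm V$ is a uniformly random subspace of $W^\perp$ of some dimension $p\le k-m$.

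Fix one of the $2^b$ possible messages. It determines the columns that the adversary would pick. Fix also a set $T$ of at most $s$ of these columns. Since $n\ge2(k+s)$, we can choose an $s$-dimensional subspace $U\subseteq W^\perp$ such that $W\oplus U$ contains them. The principal angles between $W\oplus\bm V$ and $W\oplus U$ consist of $m$ zeros and the principal angles $\theta_i$ between $\bm V$ and $U$. With $\bm\Lambda=\prod_i\sin^2\theta_i$, this gives
\[
\sd(\spn\bm X_S,W\oplus U)\le m+\frac{\log(1/\bm\Lambda)}{2\log d}.
\]

By Fact~\ref{fact:wilks}, $\bm\Lambda$ is distributed as a product of $p$ independent variables with laws $\mathrm{Beta}(a,s/2)$, each with $a\ge(n-k-s)/2\ge n/4$. As $s$ is even, the moment of order $-n/8$ of such a variable is
\[
\frac{\Gamma(a-n/8)\,\Gamma(a+s/2)}{\Gamma(a)\,\Gamma(a+s/2-n/8)}=\prod_{j=0}^{s/2-1}\frac{a+j}{a+j-n/8}\le2^{s/2}.
\]
So $\E\bm\Lambda^{-n/8}\le e^{ks}$. Put $x=b+ks+(s+1)\log d$. By Markov's inequality, $\log(1/\bm\Lambda)>8x/n$ has probability at most $e^{-b}d^{-s-1}$. Take a union bound over the messages and the sets $T$. With probability at least $1-1/d$,
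\[
\sd_s(\bm X,S)\le m+\frac{4x}{n\log d}\le m+\frac{4b}{n\log d}+\frac4{\log d}\le r,
\]
where we used $ks+(s+1)\log d\le n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Write $\bm X=\bm ZM$, where $M=\Sigma^{1/2}$ and $\bm Z$ is an $n\times d$ standard Gaussian matrix. The canonical correlations are the cosines of the principal angles between $\spn M_S$ and $\spn M_{S^c}$. Hence $\sd(\spn M_S,\spn M_T)\le r_0$ for every $T\subseteq S^c$.

Put $\eta=1/(3k)$. Apply Fact~\ref{fact:gauss} with $p\le2s$ and $t=\sqrt{2(s+2)\log d}$, and take a union bound over $T$. If $c_0$ is large enough, then with probability at least $1-1/d$,
\begin{equation}
\label{eq:embed}
(1-\eta)\norm v_2\le\frac{\norm{\bm Zv}_2}{\sqrt n}\le(1+\eta)\norm v_2\qquad\text{for all }|T|\le s\text{ and }v\in\spn M_{S\cup T}.
\end{equation}
On this event the columns of $\bm X$ have norm at most $2\sqrt n$. By the min--max formula in Fact~\ref{fact:angles}, passing from $M$ to $\bm X$ multiplies each $\sin\theta_i$ by at least $(1-\eta)/(1+\eta)$. Therefore
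\[
\sd_s(\bm X,S)\le r_0+k\log_d\frac{1+\eta}{1-\eta}\le r_0+\frac1{\log d}\le r,
\]
and Theorem~\ref{thm:main} applies. Since $\hat\beta$ is $s$-sparse, \eqref{eq:embed} also holds for $v=M(\hat\beta-\beta)$, which gives the bound on $(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)$.
\end{proof}

\section{Counterexample for Lasso with one leaked direction}
\label{app:lasso}

As in~\cite{Buh25}, a Lasso estimate is a minimizer of $\norm{\bm y-X\beta'}_2$ subject to $\norm{\beta'}_1\le\norm\beta_1$.

\begin{proposition}
\label{prop:lasso}
Let $2\le k\le n$ and $d=k+2(n-1)$. There is an instance of Model~\ref{mod:adv} with $m=1$, $b=0$, orthogonal support columns, and $\norm\beta_2=2\sigma\sqrt{kn}$, on which every Lasso estimate has prediction error at least $(1-o(1))\sigma^2$ with probability $1-o(1)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $X^0$ have orthogonal columns, and let $\beta=t1_S$ with $t=2\sigma\sqrt n$. Let $W^0$ be spanned by the sum of the columns of $X^0$. The adversary then learns $\mu=\bm X\beta$, which has norm $t\sqrt{kn}$. It extends $v=\mu/\norm\mu_2$ to an orthonormal basis $v,u_1,\dots,u_{n-1}$ and picks the columns $\sqrt{n/2}\,(v\pm u_j)$.

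Nonnegative combinations of these columns with total weight $t\sqrt{2k}\le\norm\beta_1$ produce every vector $\mu+\sum_ja_ju_j$ with $\norm a_1\le\norm\mu_2$. With probability $1-o(1)$,
\[
\sum_j|\langle\bm w,u_j\rangle|\le\sqrt n\,\norm{\bm w}_2\le2\sigma n\le\norm\mu_2 .
\]
In that case $\bm y-\langle\bm w,v\rangle v$ is a feasible fit, so every Lasso estimate satisfies $\norm{\bm y-\bm X\hat\beta}_2\le|\langle\bm w,v\rangle|$. It follows that $\norm{\bm X\hat\beta-\mu}_2\ge\norm{\bm w}_2-|\langle\bm w,v\rangle|$, which is $(1-o(1))\sigma\sqrt n$ with probability $1-o(1)$.
\end{proof}

On the same instance with $k\le n^{0.1}$, Corollary~\ref{cor:adv} with $\delta=0.1$ gives prediction error $O(\sigma^2\log n/\sqrt n)$ in polynomial time.

\end{document}
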